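# List Decoding of Insertions/Deletions in $d$-dimensional Arrays: A Sharp Threshold for the List Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unique decoding, hyperplane insertions and hyperplane deletions in $d$-dimensional arrays are equivalent, so an insertion costs as much redundancy as a deletion. We ask how many candidates the decoder must be allowed to output before insertions become asymptotically free. Fix the dimension $d\ge2$, the alphabet, the list size $L$, and the numbers of deletions and insertions along each axis, with totals $D$ and $I$. Let the side length $n$ grow. We prove that the optimal redundancy is $Dn^{d-1}+o(n^{d-1})$, the cost of the deletions alone, if and only if $L\ge2^I$. When there are only insertions, the optimal redundancy drops at this list size from $\Theta(n^{d-1})$ to $\Theta(\log n)$. For one row insertion and one column insertion in a $q$-ary $n\times n$ array, it is asymptotic to $2n$, $n$, $n/2$ and $2\log_q n$ for $L=1$, $2$, $3$ and $L\ge4$, respectively. Our upper bounds are existence results. Efficient encoding and the leading constants for some parameters are left open.

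## I. Introduction

Levenshtein proved that a code corrects $t$ deletions exactly when it corrects $t$ insertions [1]. List decoding of these errors, studied in [2], [3], does not have this symmetry. Haeupler, Shahrasbi and Sudan [4] showed that, over large alphabets, rate $1-\delta-\varepsilon$ is achievable against a fraction $\delta$ of deletions and any constant fraction of insertions. Random codes achieve rates within $\varepsilon$ of their limit with lists of size $O(1/\varepsilon)$ [5]. Recent works determine the binary list-decoding capacity for insertions [6], compare average insertion and deletion lists of Varshamov–Tenengolts codes [7], and give binary codes of redundancy about $(t+t/L)\log n$ for $t$ deletions and list size $L$ [8]. In the capacity results above, the guaranteed list size grows as the gap to capacity shrinks.

For two-dimensional arrays, row and column errors were considered in [9], [10]. One row deletion together with one column deletion can be corrected with redundancy $2n-1+2\log_qn+o(1)$ [11]. Stylianou, Welter, Bitar, Wachter-Zeh and Yaakobi [12] extended Levenshtein's equivalence to hyperplane errors in every dimension $d$: only the total number of errors along each axis matters. This has a consequence that is invisible for vectors over a fixed alphabet. A deletion destroys about $n^{d-1}$ symbols and an insertion destroys none, yet unique decoding pays $n^{d-1}$ redundant symbols for either. We ask whether some constant list size removes this charge for insertions and, if so, which is the smallest. We are not aware of earlier work on this question.

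We answer it for every $d\ge2$, every alphabet, and every fixed pattern of $D$ deletions and $I$ insertions. Random coding gives redundancy about $(D+I/L)n^{d-1}$, and we show that this is optimal whenever $L$ divides $I$. One might therefore expect the cost of insertions to stay positive for all $L$. It does not. For fixed $L$ and $n\to\infty$, the optimal redundancy $R_L$ satisfies
$$R_L=Dn^{d-1}+o(n^{d-1})\quad\Longleftrightarrow\quad L\ge2^I .$$
The threshold does not depend on the dimension, the alphabet, the deletions, or the distribution of the insertions among the axes. For $D=0$ and $I\ge1$, we show that the redundancy at the threshold is already $\Theta(\log n)$. It is $I\log_qn+O(\log\log n)$ if, in addition, each axis suffers at most one insertion. The table gives the leading terms for $n\times n$ arrays.

| Errors | $L=1$ | $L=2$ | $L=3$ | fixed $L\ge4$ |
|---|---|---|---|---|
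| one row and one column deleted | $2n$ | $2n$ | $2n$ | $2n$ |
| one row and one column inserted | $2n$ | $n$ | $n/2$ | $2\log_qn$ |

Several ideas come from earlier work. Assigning indices to received symbols, so that each position gets a short list of candidates, is the approach of [4]. Our lower bounds adapt Erdős's theorem on boxes in dense hypergraphs [13]. Singleton-type bounds and the connection between list decoding and sparse hypergraphs were developed for the Hamming metric in [14]. Our main construction fixes inner products of integer vectors, in the spirit of Behrend [15] and of Gowers and Janzer [16]. Its key step is to identify the codewords in a list with minimal vertex covers of a graph, which produces the exact value $2^I$.

## II. Notation and Preliminaries

Let $[n]=\{1,\dots,n\}$ and $\Sigma_q=\{0,\dots,q-1\}$. We write $\Sigma_q^{n^{\otimes d}}$ for the set of $d$-dimensional arrays of side $n$. Throughout, we fix $d\ge2$, $q\ge2$, $L\ge1$ and $\boldsymbol t^{\rm del},\boldsymbol t^{\rm ins}\in\mathbb Z_{\ge0}^d$, and put
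$$\boldsymbol t=\boldsymbol t^{\rm del}+\boldsymbol t^{\rm ins},\qquad D=\sum_it_i^{\rm del},\qquad I=\sum_it_i^{\rm ins},\qquad T=D+I\ge1 .$$
The side $n$ is large, and implied constants may depend on all the fixed parameters. Logarithms are to base $q$ unless indicated otherwise. We put $i^+=i+1$ for $i<d$, and $d^+=1$.

The *$x_i$-hyperplane $a$* consists of the cells whose $i$-th coordinate is $a$. For a tuple of index sets $A=(A_1,\dots,A_d)$, let $\mathbf X|_A$ be the subarray on $A_1\times\dots\times A_d$. When $\mathbf X|_A=\mathbf Z|_B$, the $k$-th smallest element of $A_i$ is *matched* with the $k$-th smallest element of $B_i$.

The ball $\mathbb{ID}(\mathbf X)$ contains the arrays obtained from $\mathbf X$ by deleting $t_i^{\rm del}$ and then inserting $t_i^{\rm ins}$ $x_i$-hyperplanes, for every $i$. Equivalently, $\mathbf Z\in\mathbb{ID}(\mathbf X)$ if $\mathbf Z$ has sides $n-t_i^{\rm del}+t_i^{\rm ins}$ and $\mathbf X|_A=\mathbf Z|_B$ for some $A,B$ with $|A_i|=|B_i|=n-t_i^{\rm del}$. We call $(A,B)$ a *matching* of $\mathbf X$ with $\mathbf Z$. When $D=0$, a matching is a tuple of increasing maps $\varphi_i:[n]\to[n+t_i]$.

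A code $\mathcal C\subseteq\Sigma_q^{n^{\otimes d}}$ is *$L$-list-decodable* if every $\mathbf Z$ lies in the balls of at most $L$ codewords. Its redundancy is $n^d-\log|\mathcal C|$. The least redundancy of such a code is $R_L=R_L(\boldsymbol t^{\rm del},\boldsymbol t^{\rm ins})$. By [12], $R_1$ depends only on the sum $\boldsymbol t$. Our proofs do not use this fact.

We will often use two elementary observations. A graph of maximum degree $\Delta$ has a proper coloring with $\Delta+1$ colors. Also, since $1+a\le2^a$ for integers $a\ge0$,
$$N\text{ disjoint nonempty sets with at most }N+u\text{ elements in total have at most }2^u\text{ transversals.}\tag{1}$$

A code is *aligned* if, for all codewords $\mathbf X,\mathbf Y$, possibly equal,
$$\mathbf X|_A=\mathbf Y|_B\ \text{ with }\ |A_i|=|B_i|\ge n-t_i\ \text{ for all }i\tag{2}$$
implies $A=B$. The following lemma is proved in the Appendix.

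**Lemma 1.**

(a) For all but a fraction $q^{-\Omega(n)}$ of the arrays $\mathbf X\in\Sigma_q^{n^{\otimes d}}$, the code $\{\mathbf X\}$ is aligned.

(b) All but a fraction $o(1)$ of $\Sigma_q^{n^{\otimes d}}$ can be partitioned into $n^{O(1)}$ aligned codes. In particular, some aligned code has redundancy $O(\log n)$.

**Claim 1.** Consider all matchings of codewords of an aligned code with a fixed array $\mathbf Z$. A hyperplane of $\mathbf Z$ is matched with the same $a\in[n]$ in every matching that uses it. We call $a$ its *index*.

*Proof.* Any two matchings share at least
$$2(n-t_i^{\rm del})-(n-t_i^{\rm del}+t_i^{\rm ins})=n-t_i$$
of the $x_i$-hyperplanes of $\mathbf Z$. Restricting both codewords to the shared hyperplanes gives an instance of (2), and so $A=B$. ∎

The next claim needs alignment only near the origin. For $w+T\le n$, the *$w$-corner* of an array is its subarray on $[w+T]^d$.

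**Claim 2.** Suppose that (2) holds for two arrays $\mathbf X,\mathbf Y$ whose $w$-corners belong to one aligned code of side $w+T$. Then every $a\in A_i\cap[w]$ is matched with $a\in B_i$.

*Proof.* The $k$-th element of $A_i$, and that of $B_i$, is at most $k+t_i$. Hence the first $w+T-t_i$ elements of both sets lie in $[w+T]$. They define equal subarrays of the two corners, so they coincide. Every $a\in A_i\cap[w]$ is among them. ∎

## III. Lists Below the Threshold

This section shows that insertions have a cost of order $n^{d-1}$ as long as $L<2^I$.

**Theorem 1.**

(a) For every $L$,
$$\big(D+\lfloor I/L\rfloor\big)n^{d-1}-O(n^{d-2})\ \le\ R_L\ \le\ \big(D+I/L\big)n^{d-1}+O(n^{d-2}+\log n).$$

(b) If $0\le j<I$ and $L<2^j(I-j+1)$, then
$$R_L\ge(D+2^{-j})n^{d-1}-O(n^{d-2}).$$
In particular, this holds with $j=I-1$ whenever $L<2^I$.

The lower bounds rest on two claims. Claim 3 turns a code into a dense set that has few points in every box, and Claim 4 finds many points in one box. A *box* in $[Q]^I$ is a set $\{u_1,v_1\}\times\dots\times\{u_I,v_I\}$, where $u_h=v_h$ is allowed.

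**Claim 3.** Let $Q=q^{(n-T)^{d-1}}$. There is a set $S\subseteq[Q]^I$ with at most $L$ points in every box, whose density $\delta$ satisfies
$$R_L\ge Dn^{d-1}+\log(1/\delta)-O(n^{d-2}).$$

*Proof.* Take an optimal code, and delete the last $t_i^{\rm del}$ $x_i$-hyperplanes of every codeword, for every $i$. Codewords with the same image have a common element in their balls, so each image arises at most $L$ times. The images have $n^d-Dn^{d-1}+O(n^{d-2})$ cells. Thus the set $\mathcal C'$ of images has density at least $q^{-R_L+Dn^{d-1}-O(n^{d-2})}$ among the arrays of its shape.

Call the first $t_i^{\rm ins}$ $x_i$-hyperplanes, for $i\in[d]$, the *slots*. In each of the $I$ slots choose $(n-T)^{d-1}$ *private* cells that lie in no other slot, and identify their possible contents with $[Q]$. By averaging, we can fix all other entries so that the private contents that give members of $\mathcal C'$ form a set $S\subseteq[Q]^I$ of at least the same density.

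Given a box, build $\mathbf Z$ by replacing each slot with two adjacent copies of itself. The private cells of the two copies of slot $h$ receive $u_h$ and $v_h$. Every copy of a non-private cell receives the fixed value of that cell. Each point of $S$ in the box gives a different member of $\mathcal C'$ that is a subarray of $\mathbf Z$. It therefore gives a different codeword whose ball contains $\mathbf Z$, and there are at most $L$ of these. ∎

A *star* in $\Omega^k$ consists of a point $u$ and, for each $h\in[k]$, a point that differs from $u$ exactly in coordinate $h$.

**Claim 4.** A subset of $\Omega^k$ without a star has density at most $k/|\Omega|$.

*Proof.* Every point of the set is alone on one of its $k$ axis-parallel lines. There are $k|\Omega|^{k-1}$ such lines in total. ∎

*Proof of Theorem 1.* Let $S$ and $\delta$ be as in Claim 3, and note that $\log Q=n^{d-1}-O(n^{d-2})$.

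*Lower bound in (a).* Put $g=\lfloor I/L\rfloor$. If $g=0$, use $\delta\le1$. Otherwise, fix $I-gL$ coordinates without decreasing the density, and view the resulting set as a subset of $\Omega^L$ with $\Omega=[Q]^g$. A star would give $L+1$ points of $S$ in one box. Hence $\delta\le LQ^{-g}$.

*Part (b).* Choose $u_h^0,u_h^1\in[Q]$, for $h\in[j]$, independently and uniformly, and let
$$S'=\{y\in[Q]^{I-j}:\ (u_1^{\epsilon_1},\dots,u_j^{\epsilon_j},y)\in S\text{ for all }\epsilon\in\{0,1\}^j\}.$$
Applying the Cauchy–Schwarz inequality once for each of the first $j$ coordinates shows that the expected density of $S'$ is at least $\delta^{2^j}$. With probability at least $1-j/Q$, we have $u_h^0\ne u_h^1$ for all $h$. In that case a star in $S'$ would give $2^j(I-j+1)>L$ points of $S$ in one box, so $S'$ has density at most $(I-j)/Q$. Therefore $\delta^{2^j}\le I/Q$.

*Upper bound in (a).* A ball has at most $n^{O(1)}q^{In^{d-1}+O(n^{d-2})}$ elements, and an array lies in at most $n^{O(1)}q^{Dn^{d-1}}$ balls. Call a set of $L+1$ arrays *bad* if their balls have a common element. Each array lies in at most
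$$\Delta=n^{O(1)}q^{(I+LD)n^{d-1}+O(n^{d-2})}$$
bad sets. Keep each array independently with probability $p=\Delta^{-1/L}$, and then remove one array from each surviving bad set. The expected number of remaining arrays is at least $pq^{n^d}(1-\frac1{L+1})$. ∎

For two insertions and no deletions, Theorem 1(a) settles $L=1,2$. At $L=3$, the bound in part (b) is the correct one and random coding is not optimal.

**Lemma 2.** If $D=0$ and $I=2$, then $R_3=\frac12n^{d-1}+O(n^{d-2}+\log n)$.

*Proof.* Only the upper bound remains. Identify the cells with $\mathbb Z_n^d$, and number the cosets of $\{(a,\dots,a):a\in\mathbb Z_n\}$ from $0$ to $n^{d-1}-1$. Let $\nu(c)$ be the number of the coset containing $c$, and define
$$f(\mathbf X)=\sum_c\mathbf X[c]\,q^{\nu(c)}\in[0,M),\qquad M=nq^{n^{d-1}}.$$
A hyperplane meets each coset exactly once. Hence $f$ separates any two distinct arrays that differ only within one hyperplane.

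For every pair $i<j$ and every value of the other $d-2$ coordinates, sum the corresponding $n^2$ entries of $\mathbf X$ modulo $2q-1$. Let $g(\mathbf X)$ be the list of these $O(n^{d-2})$ sums.

There is a set of $\Omega(\sqrt M)$ integers in $[0,M)$ in which $a+b=c+e$ implies $\{a,b\}=\{c,e\}$ [17]. Start with an aligned code of redundancy $O(\log n)$. Pass to the largest subcode on which $g$ is constant and $f$ lies in one translate of this set. Averaging over the translates by integers in $(-M,M)$ shows that the subcode has the claimed redundancy.

Suppose that four distinct codewords are subarrays of $\mathbf Z$. Using Claim 1, group the matched hyperplanes of $\mathbf Z$ by axis and index. Each codeword is obtained from a transversal of these groups. Since $I=2$, two groups must have size two, all others must have size one, and the codewords are the four transversals $\mathbf X^{00},\mathbf X^{01},\mathbf X^{10},\mathbf X^{11}$.

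The integer array $\mathbf E=\mathbf X^{00}-\mathbf X^{01}-\mathbf X^{10}+\mathbf X^{11}$ is supported on the intersection of two distinct hyperplanes. If they are parallel, then $\mathbf E=0$. Otherwise, each sum in $g$ for their two axes contains exactly one cell of the intersection. Thus $\mathbf E\equiv0\pmod{2q-1}$. The entries of $\mathbf E$ have absolute value at most $2q-2$, so again $\mathbf E=0$.

It follows that $f(\mathbf X^{00})+f(\mathbf X^{11})=f(\mathbf X^{01})+f(\mathbf X^{10})$. Hence $f(\mathbf X^{00})$ equals $f(\mathbf X^{01})$ or $f(\mathbf X^{10})$. This is impossible, because each of these two arrays differs from $\mathbf X^{00}$ only within one hyperplane. ∎

## IV. Lists at the Threshold: Insertions Only

When $D=0$, Claim 1 and (1) show that every aligned code is $2^I$-list-decodable. Lemma 1 then gives redundancy $O(\log n)$. Here we bound the constant.

**Theorem 2.** Let $D=0$, and let $s$ be the number of nonzero entries of $\boldsymbol t$.

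(a) For every $L$, $\ R_L\ge I\log n-O(1)$.

(b) If $L\ge2^I$, then $R_L\le(2I-s)\log n+O(\log\log n)$.

(c) If $L\ge2^I\prod_it_i!$, then $R_L\le I\log n+O(\log\log n)$.

For the upper bounds we align only a corner of logarithmic side. The remaining hyperplanes are identified through short labels, which Lemma 3 protects.

Put $w=\lceil3\log n\rceil$ and $h=\lceil\log_2n\rceil$, and fix a prime $P$ with $n<P\le2n$. A *label* is an integer in $[0,q^w)$, and its *bucket* is its residue modulo $P$. A collection of labels is *spread* if they are distinct and each bucket contains at most $h$ of them. Up to $n$ independent uniform labels fail to be spread with probability at most $n^2q^{-w}+P\,2^h/h!=o(1)$.

**Lemma 3.** Fix $\tau\ge1$. There are functions $\sigma$ and $\sigma'$ on spread sets, taking at most $n^\tau(\log n)^{O(1)}$ and $n^{2\tau-1}(\log n)^{O(1)}$ values, respectively, with the following property. Given a sequence of labels and $0\le u\le\tau$, there are

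- at most $\tau!\,2^u$ ways to discard $u$ positions and leave a spread set with a prescribed value of $\sigma$, and
- at most $2^u$ ways to do so with a prescribed value of $\sigma'$.

The proof combines two-level hashing [18] with power sums, a standard tool in set reconciliation. The case $\tau=1$ is closely related to the Turán problem for three $r$-edges on $r+1$ vertices. For that problem, a bound within a polylogarithmic factor is known [19], as is the order of magnitude [20].

*Proof.* By Newton's identities, a multiset of known size at most $\tau$ in a prime field of order greater than $\tau$ is determined by its first $\tau$ power sums.

For a set $F$ of at most $h$ labels, let $p$ be the least prime greater than $\tau$ modulo which these labels are distinct. The product of their differences has $O(\log^3n)$ prime factors, so $p\le(\log n)^{O(1)}$. The *record* of $F$ consists of $p$ and the sums $\sum_{x\in F}x^e\bmod p$ for $e\in[\tau]$. Encode the possible records as distinct integers in $[0,P')$, where $P'$ is a prime with $\tau<P'\le(\log n)^{O(1)}$.

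For a spread set $S$, let $\rho_\beta$ be the record of its part in bucket $\beta$. Define
$$\sigma(S)=\Big(\sum_{x\in S}x^e\bmod P,\ \ \sum_\beta\rho_\beta^e\bmod P'\Big)_{e\in[\tau]}.$$
Let $\sigma'(S)$ consist of $\sigma(S)$ and the sums $\sum_\beta\beta^e\rho_\beta\bmod P$ for $1\le e<\tau$.

Fix the sequence, $u$, and the prescribed value. The sums modulo $P$ in $\sigma$ determine the multiset of buckets of the discarded labels. So the number $u_\beta$ of positions discarded from each bucket is known. Buckets with $u_\beta=0$ have known records. The sums modulo $P'$ then determine the multiset of records of the at most $\tau$ other buckets. There are at most $\tau!$ ways to assign these records to these buckets.

With $\sigma'$, we also know $\sum_{\beta:\,u_\beta>0}\beta^e\rho_\beta\bmod P$ for $0\le e<\tau$, where the case $e=0$ comes from the multiset. This Vandermonde system leaves at most one assignment, since $P'<P$.

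Finally, fix an assignment and a bucket with $u_\beta>0$. Its record gives $p$ and determines the multiset of discarded residues modulo $p$. It therefore determines the residues that remain. Exactly one position is kept for each remaining residue, so (1) allows at most $2^{u_\beta}$ choices. Multiplying over the buckets gives $2^u$. ∎

*Proof of Theorem 2.* (a) Consider the codewords $\mathbf X$ for which $\{\mathbf X\}$ is aligned, and put $V=\prod_i(n+t_i)$. Each such codeword gives
$$q^{V-n^d}\prod_i\binom{n+t_i}{t_i}$$
pairs consisting of an array $\mathbf Z$ and a matching of $\mathbf X$ with $\mathbf Z$. Each of the $q^V$ arrays $\mathbf Z$ occurs for at most $L$ codewords. By Claim 1 and (1), it occurs at most $2^I$ times for each. So there are $O(q^{n^d}/n^I)$ such codewords. By Lemma 1(a), at most $q^{n^d-\Omega(n)}$ other codewords exist.

(b), (c) For $a>w$, the label of the $x_i$-hyperplane $a$ is read, in base $q$, from the $w$ cells whose $i$-th coordinate is $a$, whose $i^+$-th coordinate lies in $[w]$, and whose other coordinates equal $1$.

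Apply Lemma 1(b) with side $w+T$, obtaining $(\log n)^{O(1)}$ aligned codes. Keep the arrays whose $w$-corner lies in one of these codes and whose $n-w$ labels along each axis are spread. This retains a fraction $1-o(1)$ of all arrays. Classify them by the code containing the corner and, for each axis with $t_i\ge1$, by a function from Lemma 3 with $\tau=t_i$. Use $\sigma'$ for (b) and $\sigma$ for (c). The largest class has the stated redundancy.

Fix an array $\mathbf Z$ that contains a codeword. We bound the number of matchings $\varphi$ of codewords with $\mathbf Z$. For two matchings $\varphi,\psi$, Claim 2 applied to their shared hyperplanes gives
$$\varphi_i(a)=\psi_i(a')\ \text{ and }\ a\le w\quad\Longrightarrow\quad a=a'.$$
For $a\in[w]$, let $H_{i,a}$ be the set of values of $\varphi_i(a)$ over all matchings. For fixed $i$, these $w$ sets are disjoint, and none contains a value $\varphi_i(a')$ with $a'>w$. Write their total size as $w+\alpha_i$, so that $0\le\alpha_i\le t_i$. By (1), there are at most $2^{\alpha_i}$ possibilities for the restriction of $\varphi_i$ to $[w]$.

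Fix these restrictions for all $i$. This determines the labels of the $n-w+t_i-\alpha_i$ $x_i$-hyperplanes of $\mathbf Z$ outside $\bigcup_aH_{i,a}$. Completing $\varphi_i$ means discarding $t_i-\alpha_i$ of them. By Lemma 3, there are at most $2^{t_i-\alpha_i}$ ways in case (b) and at most $t_i!\,2^{t_i-\alpha_i}$ ways in case (c). If $t_i=0$, there is one way. Multiplying all these bounds gives $2^I$ and $2^I\prod_it_i!$, respectively. ∎

**Corollary 1.** For one insertion along each axis and no deletions, $R_L=\Theta(n^{d-1})$ if $L<2^d$, and $R_L=d\log n+O(\log\log n)$ if $L\ge2^d$.

Together with Theorem 1(a) and Lemma 2, this proves the table in Section I.

## V. Lists at the Threshold: General Case

We now allow deletions. Alignment no longer suffices, because an inserted hyperplane can take the place of a deleted one, and different codewords in a list may regard different hyperplanes as deleted. Nevertheless, the same list size is enough.

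**Theorem 3.** If $L\ge2^I$, then
$$R_L\le Dn^{d-1}+O\big(n^{d-2}(n\log n)^{1/d}\big).$$

The proof has three steps. Claim 5 recalls a standard bound on vertex covers (see, e.g., [21]). Lemma 4 uses it to handle errors along one axis. We then build a code in which Lemma 4 can be applied to each axis despite the errors along the others.

**Claim 5.** A finite graph has at most $2^\beta$ inclusion-minimal vertex covers of size at most $\beta$.

*Proof.* This is clear if $\beta=0$ or there are no edges. Otherwise, fix an edge $uv$. Every cover contains $u$ or $v$. Removing that vertex from a minimal cover leaves a minimal cover of the graph without that vertex. Induct on $\beta$. ∎

**Lemma 4.** Let $U$ be a set of $m$ positive integers, let $0\le\alpha\le m$ and $\beta\ge0$ be integers, and let $E$ be a real inner product space. Let $\mathcal F$ be a family of tuples $\xi=(\xi_a)_{a\in U}\in E^U$ such that
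$$g_{ac}=\langle\xi_a,\xi_c\rangle\quad(a,c\in U)\qquad\text{and}\qquad\eta_e=\sum_{a\in U}a^e\xi_a\quad(0\le e<\alpha)$$
are the same for all $\xi\in\mathcal F$. Suppose that a set $W\subseteq U\times E$ of size at most $m-\alpha+\beta$ contains, for every $\xi\in\mathcal F$, at least $m-\alpha$ of the pairs $(a,\xi_a)$. Then $|\mathcal F|\le2^\beta$.

*Proof.* Remove from $W$ every pair that belongs to no member of $\mathcal F$. Define a graph on $W$ by joining $(a,z)$ and $(c,z')$ when $\langle z,z'\rangle\ne g_{ac}$. It has no loops.

For $\xi\in\mathcal F$, let $\Gamma(\xi)$ be the set of pairs $(a,z)\in W$ with $z\ne\xi_a$. Then $|\Gamma(\xi)|\le\beta$. No two pairs of $\xi$ are adjacent, so $\Gamma(\xi)$ is a vertex cover.

*The cover determines $\xi$.* Let $J=\{c:(c,\xi_c)\in W\}$. The set $W\setminus\Gamma(\xi)$ gives $J$ and the vectors $\xi_c$ for $c\in J$. Since $|U\setminus J|\le\alpha$, the equations defining the $\eta_e$ form a Vandermonde system that determines the other vectors. It also shows that
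$$\xi_a\in\operatorname{span}\big(\{\xi_c:c\in J\}\cup\{\eta_e:0\le e<\alpha\}\big)\qquad\text{for all }a\in U.\tag{3}$$

*The cover is minimal.* Otherwise, some $(a,z)\in\Gamma(\xi)$ has no neighbor outside $\Gamma(\xi)$. Then
$$\langle z,\xi_c\rangle=g_{ac}=\langle\xi_a,\xi_c\rangle\qquad\text{for all }c\in J.$$
Moreover, $z=\xi'_a$ for some $\xi'\in\mathcal F$. Hence $\langle z,z\rangle=g_{aa}$, and
$$\langle z,\eta_e\rangle=\sum_{c\in U}c^eg_{ac}=\langle\xi_a,\eta_e\rangle\qquad\text{for }0\le e<\alpha.$$
By (3), it follows that $\langle z,\xi_a\rangle=\langle\xi_a,\xi_a\rangle=g_{aa}$. Thus $\|z-\xi_a\|^2=0$, which contradicts $(a,z)\in\Gamma(\xi)$.

Claim 5 now gives the bound. ∎

*Proof of Theorem 3.* Put $m=(2^I+1)T$, $b=\lceil(n\log n)^{1/d}\rceil$ and $k=\lceil n/b\rceil$. Split $[n]$ into $k$ intervals by placing $u$ in interval $\lceil u/b\rceil$. This divides every $x_i$-hyperplane into *tiles* of at most $b^{d-1}$ cells, indexed by $\kappa=(\kappa_j)_{j\ne i}\in[k]^{d-1}$.

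Read each tile as an integer in base $q$, using a fixed order of its cells. The $x_i$-hyperplane $a$ becomes an integer vector $v_{i,a}$ indexed by $\kappa$. Define the moments
$$y_{i,e}=\sum_{a=1}^na^e\,v_{i,a},\qquad0\le e<m.$$

A *strip* is the set of cells of an $x_i$-hyperplane whose $j$-th coordinate, for one $j\ne i$, lies in one given interval. Join two distinct arrays if they differ only within a union of at most $d^2m^2$ strips. There are $n^{O(1)}$ strips, each with at most $bn^{d-2}$ cells. So this graph has a proper coloring with $q^{O(bn^{d-2})}$ colors.

*The code.* Start with an aligned code of redundancy $O(\log n)$. Let $\mathcal C$ be its largest subcode on which the following are constant:

1. the vectors $y_{i,e}$, for $i\in[d]$ and $0\le e<t_i^{\rm del}$;
2. the integers $\sum_\kappa\big(\prod_{j\ne i}\kappa_j^{\mu_j}\big)\,y_{i,e}[\kappa]\,y_{i,f}[\kappa]$, for $i\in[d]$, $0\le e,f<m$ and $0\le\mu_j\le2m$;
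3. the color.

*Redundancy.* If tile $\kappa$ has $N_\kappa$ cells, then $0\le y_{i,e}[\kappa]<n^mq^{N_\kappa}$. Hence item 1 costs at most $D(n^{d-1}+mk^{d-1}\log n)$. Since $b^d\ge n\log n$, we have $k^{d-1}\log n=O(bn^{d-2})$. Item 2 consists of $O(1)$ nonnegative integers of size at most $n^{O(1)}q^{2b^{d-1}}$, so it costs $O(b^{d-1}+\log n)$. Item 3 costs $O(bn^{d-2})$. The total redundancy is at most $Dn^{d-1}+O(bn^{d-2})$.

*Locating the disagreements.* Suppose that $\mathbf Z$ lies in the balls of $2^I+1$ distinct codewords $\mathbf X^r$, and fix one matching for each. A superscript $r$ will refer to $\mathbf X^r$.

Each matching omits $t_i^{\rm ins}$ of the $x_i$-hyperplanes of $\mathbf Z$. So at least $n-m$ of these hyperplanes are used by all the matchings. By Claim 1, there is a set $U_i\subseteq[n]$ of size exactly $m$ such that each $a\notin U_i$ is matched with the same hyperplane of $\mathbf Z$ in all the matchings. In particular,
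$$\text{all }\mathbf X^r\text{ agree at every cell }c\text{ with }c_i\notin U_i\text{ for all }i.\tag{4}$$

*One axis.* Fix $i$. Call a tile $\kappa$ of the $x_i$-hyperplanes *clean* if, for each $j\ne i$, interval $\kappa_j$ is disjoint from $U_j$. The polynomial
$$\omega(\kappa)=\prod_{j\ne i}\ \prod_{u\in U_j}\big(\kappa_j-\lceil u/b\rceil\big)^2$$
is positive on the clean tiles and zero on the others. Let $E$ be the space of real vectors indexed by the clean tiles, with inner product
$$\langle z,z'\rangle=\sum_\kappa\omega(\kappa)\,z[\kappa]\,z'[\kappa].$$
For the rest of this step, restrict all vectors to the clean tiles. Since $\omega$ has degree $2m$ in each variable, item 2 shows that $\langle y^r_{i,e},y^r_{i,f}\rangle$ does not depend on $r$.

If $a$ is matched in the matching of $\mathbf X^r$, then $v^r_{i,a}$ is determined by the hyperplane of $\mathbf Z$ matched with $a$. Indeed, the other coordinates of a cell in a clean tile are matched in the same way for all $r$. In particular, $v^r_{i,a}$ does not depend on $r$ when $a\notin U_i$.

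The matrix $(a^e)_{0\le e<m,\ a\in U_i}$ is invertible, so there are unique vectors $\xi^r_a\in E$ with
$$y^r_{i,e}=\sum_{a\in U_i}a^e\,\xi_a^r\qquad(0\le e<m).$$
The contribution of the hyperplanes outside $U_i$ to the moments does not depend on $r$. Hence $\xi^r_a=v^r_{i,a}+o_a$ for vectors $o_a$ that do not depend on $r$.

We check the hypotheses of Lemma 4 with $U=U_i$, $\alpha=t_i^{\rm del}$ and $\beta=t_i^{\rm ins}$.

- The $\xi_a^r$ are fixed linear combinations of the $y^r_{i,e}$, so their inner products do not depend on $r$.
- Their first $\alpha$ moments do not depend on $r$, by item 1.
- At most $(n-\alpha+\beta)-(n-m)=m-\alpha+\beta$ of the $x_i$-hyperplanes of $\mathbf Z$ are used with an index $a\in U_i$. Each gives a single pair $(a,\xi_a^r)$, whichever matching $r$ uses it. Let $W$ be the set of these pairs. Each matching leaves only $\alpha$ indices unmatched, so $W$ contains at least $m-\alpha$ pairs of each $\xi^r$.

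By Lemma 4, the tuple $\xi^r$ takes at most $2^{t_i^{\rm ins}}$ values. The same is then true of the contents of the clean tiles in the $x_i$-hyperplanes $a\in U_i$.

*All axes.* Since $\prod_i2^{t_i^{\rm ins}}=2^I$, two of the $2^I+1$ codewords have the same such contents for every $i$. Suppose that they differ at a cell $c$. By (4), $c_i\in U_i$ for some $i$. The tile of the $x_i$-hyperplane $c_i$ that contains $c$ cannot be clean. So, for some $j\ne i$, the interval containing $c_j$ meets $U_j$.

The two codewords therefore differ only within a union of at most $d^2m^2$ strips. They have the same color by item 3, which is a contradiction. ∎

Theorems 1 and 3 together answer the question of Section I.

**Corollary 2.** For all fixed $d\ge2$, $q\ge2$, $\boldsymbol t^{\rm del}$, $\boldsymbol t^{\rm ins}$ and $L$,
$$\lim_{n\to\infty}\frac{R_L(\boldsymbol t^{\rm del},\boldsymbol t^{\rm ins})}{n^{d-1}}=D\qquad\text{if and only if}\qquad L\ge2^I .$$

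We have not determined the coefficient of $n^{d-1}$ for every $L<2^I$. At $L=2^I-1$, the condition in Claim 3 is exactly that of the Erdős box problem. For $D=0$, the coefficient of $\log n$ is also left open in the range $2^I\le L<2^I\prod_it_i!$.

## Appendix

*Proof of Lemma 1(a).* There are $n^{O(1)}$ pairs $A\ne B$ with $|A_i|=|B_i|\ge n-t_i$ for all $i$. For each pair, some $x_i$-hyperplane $a$ is matched with an $x_i$-hyperplane $a'\ne a$. The equality $\mathbf X|_A=\mathbf X|_B$ then forces equal entries in at least $(n-T)^{d-1}$ disjoint pairs of cells. For uniform $\mathbf X$, this has probability at most $q^{-(n-T)^{d-1}}$. Since $d\ge2$, a union bound proves (a). ∎

For part (b), call a function $\chi$ *admissible* if all but a fraction $o(1)$ of the arrays of side $n$ can be partitioned into at most $\chi(n)$ aligned codes. The next claim extends alignment from a corner to the whole array.

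**Claim 6.** Let $\ell=\lceil3\log n\rceil$ and $w=(T+1)\ell$. If $\chi$ is admissible, then so is $n\mapsto\chi(w+T)\,n^{C}$ for a suitable constant $C$.

*Proof.* Split $[w]$ into intervals $W_0,\dots,W_T$ of length $\ell$. For $i\in[d]$ and $0\le j\le T$, define a word $\lambda_{i,j}(\mathbf X)$ of length $n$ over the alphabet $\Sigma_q^\ell$. Its $a$-th symbol is read from the cells whose $i$-th coordinate is $a$, whose $i^+$-th coordinate lies in $W_j$, and whose other coordinates equal $\min W_j$.

Join two distinct words if they have a common subsequence of length $n-T$. This graph has maximum degree at most $(n^2q^\ell)^T=n^{O(1)}$. Fix a proper coloring with $n^{O(1)}$ colors.

Keep an array if its $w$-corner belongs to one of the at most $\chi(w+T)$ aligned codes of that side, and each of its words $\lambda_{i,j}$ has distinct symbols. The discarded fraction is at most $o(1)+d(T+1)n^2q^{-\ell}=o(1)$. Classify the remaining arrays by the code containing the corner and by the colors of all $d(T+1)$ words.

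Let $\mathbf X,\mathbf Y$ lie in one class and satisfy (2). The sets $A_1,\dots,A_d$ omit at most $T$ indices in total, so some $W_j$ is contained in all of them. By Claim 2, each element of $W_j$ is matched with itself along every axis. Therefore
$$\lambda_{i,j}(\mathbf X)|_{A_i}=\lambda_{i,j}(\mathbf Y)|_{B_i}\qquad\text{for every }i.$$
The two words have the same color and a common subsequence of length $n-T$, so they are equal. Their symbols are distinct, which forces $A_i=B_i$. Thus every class is aligned. ∎

*Proof of Lemma 1(b).* By part (a), the function $q^{n^d}$ is admissible. One application of Claim 6 gives an admissible $\chi$ with $\log\chi(n)=O((\log n)^d)$. A second application gives
$$\log\chi(n)=O\big((\log\log n)^d+\log n\big)=O(\log n).\qquad∎$$
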